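# Exact Stochastic Separation: Valid Hyperplanes for Projective Splitting from a Noisy Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective splitting approaches the solutions of a monotone inclusion by separating them from the current point with a hyperplane. With a stochastic oracle, the known hyperplanes can fail to separate, even on average. We determine when this defect can be removed. With a bounded number of oracle calls it cannot, and the error incurred by stochastic projective splitting is optimal up to a constant. With a random number of calls it can: we construct a hyperplane of bounded variance that separates exactly in expectation and uses fewer than two calls on average. At residual $t$, a separation margin $\psi(t)$ is attainable with finite expected cost and variance if and only if $\int_0^1\psi(t)^2t^{-5}\,dt<\infty$. The resulting splitting method converges almost surely with a single Robbins–Monro stepsize.

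## 1 Introduction

Stochastic gradient descent works because one sampled gradient of a convex loss yields, on average, a step toward every minimizer. Robust and adversarial learning lead to games, where this is no longer so. In a bilinear game, the mean step of gradient descent-ascent (GDA) is perpendicular to the direction of the equilibrium.

Without noise, a second operator evaluation repairs this. It produces a hyperplane strictly separating the current point from the solutions. Projective splitting [2, 3] builds such hyperplanes in the presence of any number of regularizers and constraints.

Johnstone, Eckstein, Flynn and Yoo [1] introduced *stochastic projective splitting* (SPS) and identified the loss of separation as a key obstacle. Noise in the first evaluation displaces the second, which creates an error that survives expectation. SPS controls this error with a second vanishing stepsize, and the error is responsible for its $O(K^{-1/4})$ guarantee.

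This raises a question that, to our knowledge, has not been studied. *Can a noisy oracle produce a hyperplane that separates exactly in expectation, and if so, by how much?*

**Contributions.** We answer the question for arbitrary adaptive, randomized and nonlinear uses of the oracle.

- Exact separation is possible with bounded variance and an expected number of calls arbitrarily close to one (Theorem 1).
- An integral test characterizes the attainable margins (Theorem 2). Near $t=0$, the margin $t^2/\log^a(1/t)$ is attainable exactly when $a>1/2$. The margin $t^2$, available without noise, is not.
- With a bounded number of calls, a direction that never points away from the solutions on average has a mean parallel to that of GDA (Theorem 3). Strict separation is then impossible.
- If errors are permitted at small residuals, a bounded number of calls gives a margin of at most order $t^4$. SPS with minibatches attains this bound for every batch size (Theorem 4).

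Using the new hyperplane in SPS removes the second stepsize and gives the rate $O(\sqrt{\log K/K})$ (Theorem 5).

**Scope.** Our lower bounds concern directions computed from the current point and fresh samples. Methods that carry additional state can have better rates than Theorem 5; see Section 6.

## 2 Background on Projective Splitting

**The extended solution set.** We consider the inclusion
$$0\in\sum_{i=1}^nA_i(z)+B(z),\qquad z\in\mathbb R^d,$$
where $n\ge0$, each $A_i$ is maximal monotone, and $B$ is monotone and $L$-Lipschitz. Following [1], let $\mathcal P$ be the space of points $p=(z,w_1,\dots,w_{n+1})$ with $\sum_iw_i=0$. Let
$$\mathcal S=\{p\in\mathcal P:\ w_i\in A_i(z)\text{ for }i\le n,\ w_{n+1}=B(z)\}.$$
This set is closed, and we assume it is nonempty.

**The residual.** Fix $\tau>0$. For $p\in\mathcal P$ and $i\le n$, put
$$x_i=(I+\tau A_i)^{-1}(z+\tau w_i),\qquad y_i=w_i+\tau^{-1}(z-x_i).\tag{1}$$
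Define
$$t(p)=\|B(z)-w_{n+1}\|,\qquad \mathcal O(p)=\sum_{i=1}^n\big(\|y_i-w_i\|^2+\|z-x_i\|^2\big)+t(p)^2 .$$
The residual $\mathcal O$ vanishes exactly on $\mathcal S$ [1]. Its square root is Lipschitz, because resolvents are nonexpansive.

**The SPS separator.** Given one more pair $(x_{n+1},y_{n+1})$, the function $p'\mapsto\sum_{i=1}^{n+1}\langle z'-x_i,y_i-w_i'\rangle$ is affine on $\mathcal P$. Its gradient is
$$v=\Big(\sum_{i=1}^{n+1}y_i,\ x_1-\bar x,\ \dots,\ x_{n+1}-\bar x\Big),\qquad \bar x=\frac1{n+1}\sum_{i=1}^{n+1}x_i.\tag{2}$$
SPS moves along $-v$, using $x_{n+1}=z-\rho(\tilde B(z)-w_{n+1})$ and $y_{n+1}=\tilde B(x_{n+1})$. Here $\tilde B$ is an unbiased oracle for $B$. If its variance is at most $\sigma^2$, the analysis in [1] gives, for every $p^*\in\mathcal S$,
$$\langle \mathbb Ev,p-p^*\rangle\ \ge\ \tau^{-1}\sum_{i=1}^n\|z-x_i\|^2+\rho(1-\rho L)\,t(p)^2-\rho^2L\sigma^2 .\tag{3}$$
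We call the subtracted constant the *slack*.

## 3 Separation in Expectation

**Noise assumptions.** A call at $x$ returns a fresh sample $\tilde B(x)$ from a distribution that depends only on $x$. It satisfies
$$\mathbb E\tilde B(x)=B(x),\qquad \mathbb E\|\tilde B(x)-B(x)\|^2\le\sigma^2 .$$
The constants $L,\sigma>0$ are known. An *instance* consists of the operators and such an oracle.

**Rules and margins.** A *rule* is a measurable randomized procedure that receives $p\in\mathcal P$, evaluates resolvents freely, makes $N$ adaptively chosen oracle calls, and returns a vector $v\in\mathcal P$. The number $N$ may depend on the answers. The rule has *margin* $\psi:[0,\infty)\to\mathbb R$ if
$$\langle \mathbb Ev,p-p^*\rangle\ge\psi(t(p))\quad\text{for all instances, all }p\in\mathcal P\text{ and all }p^*\in\mathcal S.\tag{4}$$
A margin can be increased by rescaling $v$, so we also record
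$$M=\sup\mathbb EN,\qquad V(r)=\sup\{\mathbb E\|v\|^2:\ \mathcal O(p)\le r^2\}.$$
Both suprema are over instances and points. A rule is *admissible* if $M<\infty$ and $V(r)<\infty$ for all $r$.

**Examples.** For $n=0$, the GDA rule $v=\tilde B(z)$ has margin $0$. Restricted to gradients of convex functions, it has margin $t^2/L$, so the difficulty is specific to games. By (3), SPS has margin $\rho(1-\rho L)t^2-\rho^2L\sigma^2$, which is negative near zero.

## 4 Proposed Method

The parameters of Algorithm 1 are numbers $c_0,c_1,\dots$ satisfying
$$c_\ell>0,\qquad c_{\ell+1}\ge c_\ell/2,\qquad \|c\|:=\Big(\sum_\ell c_\ell^2\Big)^{1/2}\le c_*,\tag{5}$$
where $c_*\le1$ is a small absolute constant. Put $s_\ell=\sigma2^{-\ell}$. A *level-$\ell$ batch at $x$* is the average of $256\cdot4^\ell$ fresh calls at $x$, minus $w_{n+1}$. It estimates $B(x)-w_{n+1}$ with mean squared error at most $s_\ell^2/256$.

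> **Algorithm 1: Exact stochastic separator at $p$**
>
> 1. Compute (1). Draw $r=\tilde B(z)$ and set $(x_{n+1},y_{n+1})=(z,r)$.
> 2. Select level $\ell\ge0$ with probability $\pi_\ell=c_\ell^24^{-\ell}$. With the remaining probability, go to step 7. All batches below have level $\ell$.
> 3. If $\ell=0$, draw four batches at $z$ and let $s$ be $\sigma$ plus the largest of their norms.
> 4. If $\ell\ge1$, set $s=s_\ell$ and run the following *test*. Draw up to $k_\ell=11+\lceil2\log_2(1/c_\ell)\rceil$ batches at $z$, one at a time. A batch is a *hit* if its norm lies in $[s/2,3s]$, and a *miss* otherwise. As soon as misses outnumber hits, go to step 7.
> 5. Draw batches $g_1,\dots,g_5$ at $z$. Set $x=z-g_5/(2L)$ and draw a batch $g_6$ at $x$. Let
> $$\omega=\frac{c_\ell}{\pi_\ell}\cdot\frac{\langle g_1,g_2\rangle\langle g_3,g_4\rangle}{s^4}.$$
> 6. Set $(x_{n+1},y_{n+1})=\big(z+\omega(x-z),\ r+\omega(g_6-g_5)\big)$.
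> 7. Return $v$ given by (2).

**The weight.** Most runs make one call. Occasionally the algorithm adds an extragradient correction computed to accuracy $s_\ell$. This correction has slack of order $s_\ell^2$, which is harmful when $t\ll s_\ell$. However, the product in $\omega$ has mean exactly $t^4$. The harmful levels are therefore outweighed by the level with $s_\ell\approx t$.

**The test.** The variance of $\omega$ does not vanish with $t$, and without step 4 its contributions would diverge when summed over levels. The test discards levels far from $t$ after a constant expected number of batches.

## 5 Main Theoretical Results

The letter $C$ denotes absolute constants unless stated otherwise. For $t>0$ let $j(t)=\min\{\ell\ge0:s_\ell\le t\}$, and define
$$\psi_c(t)=\frac{c_{j(t)}\,t^2}{400L},\qquad \psi_c(0)=0.$$

**Theorem 1.** *Under (5), the output $v$ of Algorithm 1 is the gradient of a random affine function $\varphi$ on $\mathcal P$ with*
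$$\mathbb E\varphi(p^*)\le0\quad\text{for all }p^*\in\mathcal S,\qquad \mathbb E\varphi(p)\ge D(p):=\tau^{-1}\sum_{i=1}^n\|z-x_i\|^2+\psi_c(t(p)).$$
*In particular, $\mathbb E\varphi$ strictly separates every $p\notin\mathcal S$ from $\mathcal S$. Moreover,*
$$\mathbb EN\le1+C\|c\|<2,\qquad \mathbb E\|v\|^2\le C(n+1)(1+L^{-2})\big(\sigma^2+\mathcal O(p)\big).$$

Since $c_\ell\to0$, this margin is slightly smaller than quadratic. The loss is exactly what is necessary.

**Theorem 2.** *Let $d\ge2$. Let $\psi\ge0$ be nondecreasing, with $\psi(t)=O(t^2)$ as $t\to\infty$. An admissible rule with margin $\psi$ exists if and only if*
$$\int_0^1\frac{\psi(t)^2}{t^5}\,dt<\infty .$$
*Moreover, every admissible rule with a nondecreasing margin $\psi$, of either sign, satisfies*
$$\int_0^{\sigma/2}\frac{\max\{\psi(t),0\}^2}{t^5}\,dt\le\frac{C\,V(\sigma)(1+M)}{L^2\sigma^2}.\tag{6}$$

**Proof sketch.** At each scale $t$ we use four operators indexed by two signs. They depend affinely on the signs, but the direction of the solution depends on their product. The first-order terms of the likelihood ratios then cancel, so a rule must devote runs of length about $t^{-2}$ to that scale. The costs of all scales add up on the single instance $B=I$.

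**Corollary.** *Fix $d\ge2$, $n$, $L$ and $\sigma$. Among admissible rules with $M\le2$ and margin $t^2-\beta$, the infimum of $V(\sigma)$ is $\Theta(\log(1/\beta))$ as $\beta\downarrow0$.*

**A bounded number of calls.** The unbounded range of $N$ in Algorithm 1 is essential.

**Theorem 3.** *Let $d\ge2$, and consider an admissible rule with margin $0$ that makes at most $m$ calls. Take $A_i=0$, $w_i=0$ and additive noise $\mathcal N(0,\sigma^2I/d)$. Then, for every $B$ and $z$, the $z$-component of $\mathbb Ev$ is a scalar multiple of $B(z)$. Consequently, the only nonnegative margin attainable by an admissible rule with a bounded number of calls is $\psi\equiv0$.*

Such a rule must therefore accept a negative margin near zero to obtain a positive one elsewhere. The next theorem bounds what it can gain.

**Theorem 4.** *Let $d\ge2$. If an admissible rule makes at most $m$ calls and has a nondecreasing margin $\psi$, then*
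$$\psi(t)\le\frac{C\,m^{3/2}\sqrt{V(\sigma/\sqrt m)}}{L\sigma^3}\;t^4\qquad\text{for }0<t\le\frac{\sigma}{\sqrt{2m}}.$$

**Proof sketch.** Under Gaussian noise, $\mathbb Ev$ depends analytically on $B$. For Theorem 3, we take its first Taylor coefficient transverse to $B(z)$. A tiny modification of $B$ places the solution on either side without changing the sign of that coefficient. For Theorem 4, instances with distant solutions force the rule to weight its query points by a *nonnegative* measure. A smooth nonnegative family of measures cannot shift its mean without having a proportionate spread, and this spread is the slack.

**Optimality of the SPS separator.** Take $n=0$ and an even $m$. Average $m/2$ calls in each evaluation of SPS, and set $\rho=mt^2/(8L\sigma^2)$ for a given $t\le\sigma/\sqrt{2m}$. Then $V(\sigma/\sqrt m)\le C\sigma^2/m$, and (3) gives margin at least $mt^4/(16L\sigma^2)$ at $t$. Thus Theorem 4 is sharp.

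For fixed $m,L,\sigma$, write $V=V(\sigma/\sqrt m)$. Optimizing over $t$ in Theorem 4 shows that a margin $\rho t^2-\beta$ requires $\beta\gtrsim\min\{\rho^2/\sqrt V,\rho\}$. The quasi-Fejér argument of [1] bounds the average residual by a quantity of order at least $\sqrt V/(\rho\sqrt K)+\beta/\rho$. No separator with a bounded number of calls can make that bound smaller than order $K^{-1/4}$.

**Convergence rate.** Algorithm 1 avoids this barrier. For an integer $\ell_*\ge0$, the following choice satisfies (5):
$$c_\ell=\frac{c_*}{2\sqrt{\ell_*+1}}\min\{1,2^{\ell_*-\ell}\}.\tag{7}$$

**Theorem 5.** *Let $p^{k+1}=p^k-\alpha_kv^k$, where $v^k$ is the output of Algorithm 1 at $p^k$ and the $\alpha_k>0$ are deterministic.*

1. *If (5) holds, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then $p^k$ converges almost surely to a point of $\mathcal S$.*
2. *If $\alpha_k=K^{-1/2}$ and $c$ is given by (7) with $\ell_*=\lceil\frac14\log_2K\rceil$, then*
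$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal O(p^k)=O\big(\sqrt{\log K/K}\big).$$

*Both statements remain true if the variance at $x$ is only bounded by $\sigma_0^2(1+\|x\|^2)$, provided iteration $k$ uses $\sigma^2=\sigma_0^2(1+\|z^k\|^2)$.*

The last condition covers the variance growth allowed in [1], although $\sigma_0$ must be known.

## 6 Related Work

Separating hyperplanes are a classical tool for variational inequalities [4] and the basis of projective splitting [2, 3]. Random directions that are correct on average go back to the pseudogradients of Polyak and Tsypkin [6]. Combettes and Madariaga [7] develop a convergence theory for random half-spaces that contain the solutions in conditional expectation, up to a tolerance. In their framework this property is a hypothesis. We determine when a noisy monotone operator can supply separation in expectation with no tolerance.

The closest constructions all have positive slack. The double stepsize extragradient method [5] and SPS [1] reduce it by shrinking the extrapolation step. Using one sample for both evaluations can cause divergence even then [11]. Minibatch methods [9, 10] reduce the slack at a cost per iteration that tends to infinity.

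Asi et al. [13] use truncated multilevel Monte Carlo to estimate proximal points, with cost and variance that each grow logarithmically in the inverse bias. This technique is applied to resolvents in [14, 15]. Theorem 1 reaches zero slack with cost and variance both bounded. When a quadratic margin is wanted, the Corollary needs one logarithmic factor instead of two, and shows that it is necessary.

Other methods keep additional state. These include bias correction with same-sample evaluations [12] and recursive anchoring, which attains a nearly optimal $\widetilde O(1/K)$ squared residual without constraints [16]. See [17, 18] for recent work on constrained problems and inclusions. These methods do not provide a separator at a given point, and our lower bounds do not apply to them.

Several of our tools are borrowed. Random selection of a level comes from debiasing methods [19, 20], and estimating powers of a mean by products of independent samples is classical [21]. Hirano and Porter [22] use smoothness of Gaussian expectations to rule out unbiased estimators. The proof of (6) is a second-order, multiscale relative of Wolfowitz's sequential information inequality [23]. Inequality (13) below is an instance of Glaeser's inequality [24].

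## 7 Conclusions and Future Work

A noisy monotone operator admits exact separation in expectation, but only through an unbounded random number of calls. The attainable margins are given by an integral test. When the number of calls is bounded, the SPS separator is already optimal.

We have not optimized the constants in Algorithm 1 or tested it numerically. The lower bounds use general monotone operators, and we do not know whether they hold for zero-sum games alone. Theorems 2 and 3 use only solutions near the current point, whereas Theorem 4 uses distant ones. Whether a known bound on the distance to $\mathcal S$ changes the exponent four is open.

## Appendix A. Proof of Theorem 1

Write $w=w_{n+1}$, $t=t(p)$ and $u_\ell=t/s_\ell$. Set $\omega=0$ if step 5 is not reached. For the analysis, imagine that $g_5$ and $g_6$ are drawn even when the test fails. Given the level, they are independent of $\omega$. Let $\mathbb E_\ell$ denote expectation given level $\ell$.

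### A.1 The Test

Let $a_\ell$ be the probability of passing the test at level $\ell\ge1$. If independent events each have probability at most $q$, then at least half of $i$ such events occur with probability at most $2^iq^{i/2}$. We combine this with Chebyshev's inequality in three cases.

- If $1\le u_\ell<2$, a miss has probability at most $1/64$. Hence $a_\ell\ge1-\sum_{i\ge1}4^{-i}=2/3$.
- If $u_\ell\le1/4$, a hit has probability at most $1/16$. The test survives $i$ batches with probability at most $2^{-i}$, so $a_\ell\le c_\ell^2$.
- If $u_\ell\ge6$, a hit requires an error of at least $t/2$ and has probability at most $1/(64u_\ell^2)$. The test survives $i$ batches with probability at most $(4u_\ell)^{-i}$, so $a_\ell\le u_\ell^{-11}$.

The $u_\ell$ double with $\ell$, so at most five lie in $(1/4,6)$. Therefore
$$\sum_{\ell\ge1}a_\ell(1+u_\ell^2)^5\le C.\tag{8}$$

At level $0$ we have $s\ge\sigma$. If $t\ge\sigma$, the event $s\le t/2$ requires four errors of at least $t/2$, so it has probability at most $(\sigma/t)^8$. In all cases,
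$$\mathbb E_0s^{-8}\le C(\sigma+t)^{-8}.\tag{9}$$

### A.2 Cost and Second Moment

A batch costs $256\cdot4^\ell$ calls, and $\pi_\ell4^\ell=c_\ell^2$. The test uses at most two batches in expectation, except at five or fewer levels, where it uses at most $k_\ell$. Since $c_\ell^2k_\ell\le Cc_\ell$, we obtain $\mathbb EN\le1+C\|c\|$.

For $\ell\ge1$, independence and the Cauchy–Schwarz inequality give
$$\pi_\ell\mathbb E_\ell\omega^2\le4^\ell a_\ell(1+u_\ell^2)^4.$$
By (9), $\pi_0\mathbb E_0\omega^2\le C$. At every level, Lipschitz continuity gives
$$\mathbb E_\ell\big[L^2\|x-z\|^2+\|g_6-g_5\|^2\big]\le C(t^2+s_\ell^2)=C\sigma^24^{-\ell}(1+u_\ell^2).\tag{10}$$
Multiplying these bounds, summing with (8), and including the call $r$ yields
$$\mathbb E\big[L^2\|x_{n+1}-z\|^2+\|y_{n+1}-w\|^2\big]\le C(\sigma^2+t^2).$$
Because $\sum_iw_i=0$, formula (2) implies
$$\|v\|^2\le(n+1)\sum_{i=1}^{n+1}\|y_i-w_i\|^2+\sum_{i=1}^{n+1}\|x_i-z\|^2 .$$
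This proves the second-moment bound.

### A.3 The Mean Hyperplane

For $p'\in\mathcal P$ define
$$\begin{aligned}\varphi(p')={}&\sum_{i=1}^n\langle z'-x_i,y_i-w_i'\rangle+\langle z'-z,r-w'_{n+1}\rangle\\&+\omega\big[\langle z'-x,g_6+w-w'_{n+1}\rangle-\langle z'-z,g_5+w-w'_{n+1}\rangle\big].\end{aligned}$$
The bilinear terms cancel in each line, so $\varphi$ is affine on $\mathcal P$. Its gradient is (2), with the pair from step 6.

Let $\mu_\ell=\pi_\ell\mathbb E_\ell\omega$. Then
$$\mu_\ell=c_\ell a_\ell u_\ell^4\quad(\ell\ge1),\qquad \mu_0=c_0t^4\,\mathbb E_0s^{-4}.$$
In particular, $0\le\mu_\ell\le c_\ell u_\ell^4$ for all $\ell$. By (8) and (9),
$$\sum_\ell\mu_\ell\le\mathbb E|\omega|\le Cc_0+\sum_{\ell\ge1}c_\ell a_\ell(1+u_\ell^2)^2\le C\|c\|.$$
Choose $c_*$ so that this is at most $1$ and $\mathbb EN<2$. The same bound justifies summing expectations over levels:
$$\begin{aligned}\mathbb E\varphi(p')={}&\sum_{i=1}^n\langle z'-x_i,y_i-w_i'\rangle+\Big(1-\sum_\ell\mu_\ell\Big)\langle z'-z,B(z)-w'_{n+1}\rangle\\&+\sum_\ell\mu_\ell\,\mathbb E_\ell\langle z'-x,B(x)-w'_{n+1}\rangle .\end{aligned}$$
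If $p'\in\mathcal S$, every inner product is nonpositive by monotonicity, and every coefficient is nonnegative. Hence $\mathbb E\varphi(p')\le0$.

### A.4 Lower Bound for the Margin

At $p'=p$, the last display equals $\tau^{-1}\sum_{i\le n}\|z-x_i\|^2+\sum_\ell\mu_\ell\Delta_\ell$, where
$$\Delta_\ell=\mathbb E_\ell\langle z-x,B(x)-w\rangle\ge\frac{t^2}{2L}-\frac{\mathbb E_\ell\|g_5\|^2}{4L}\ge\frac{t^2-s_\ell^2/256}{4L}.$$
It remains to show that $\sum_\ell\mu_\ell\Delta_\ell\ge\psi_c(t)$. If $t=0$, all $\mu_\ell$ vanish.

Suppose $0<t<\sigma$, and let $j=j(t)\ge1$. Then $1\le u_j<2$, so $\mu_j\ge2c_j/3$. Levels above $j$ contribute nonnegative terms. A level $\ell<j$ contributes at least $-c_\ell u_\ell^2t^2/(1024L)$, and (5) gives
$$\sum_{\ell<j}c_\ell u_\ell^2\le\sum_{i\ge1}2^ic_j\,4^{1-i}=4c_j.$$
The total is at least
$$\frac{c_jt^2}{4L}\Big(\frac23\cdot\frac{255}{256}-\frac4{256}\Big)\ge\frac{c_jt^2}{8L}.$$

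Suppose finally that $t\ge\sigma$. Every $\Delta_\ell$ is nonnegative, and $\mathbb E_0s\le\sigma+t+\sigma/8\le3t$. Jensen's inequality gives $\mu_0\ge c_0/81$, so $\mu_0\Delta_0\ge c_0t^2/(400L)$. ∎

## Appendix B. Tools for the Lower Bounds

### B.1 Normalization

We take $A_i=0$ and $w_i=0$, and translate so that $z=0$. Then $\mathcal O(p)=\|B(0)\|^2$. Only the $z$-component of the output enters (4), and we denote it by $v$. Condition (4) becomes
$$-\langle\mathbb Ev,z^*\rangle\ge\psi(\|B(0)\|)\quad\text{whenever }B(z^*)=0.$$

We use additive noise $\mathcal N(0,\varsigma^2I)$ and Lipschitz constant $2$. Such an operator $\hat B$ corresponds to the instance $B(x)=a\hat B(x/b)$, where $a=\sigma/(\varsigma\sqrt d)$ and $b=2a/L$. The normalized margin is $\hat\psi(\theta)=\psi(a\theta)/b$, and $v$ is unchanged.

For Theorems 2 and 4 we work with $d=2$. Larger dimensions follow by padding the operator and the noise with zeros. We check monotonicity of a Lipschitz map by showing that the symmetric part of its Jacobian is positive semidefinite almost everywhere.

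### B.2 Change of Measure

A *transcript* consists of the rule's random seed and the answers $Y_1,Y_2,\dots$. It determines the query points $q_1,q_2,\dots$ and the output. Let $P_B$ be its law, and put $\xi_j=Y_j-B(q_j)$. For the first $m$ calls and bounded Borel $H$, the likelihood ratio of $P_{B+H}$ to $P_B$ is
$$\Lambda_H=\exp\Big(\varsigma^{-2}\sum_{j=1}^m\big[H(q_j)^\top\xi_j-\tfrac12H(q_j)^\top H(q_j)\big]\Big).$$
The same formula holds at bounded stopping times. A rule with at most $m$ calls may be padded to make exactly $m$.

**Lemma 1.** *Consider a rule with $m$ calls.*

*(a) For complex $H$, $\mathbb E_B|\Lambda_H|^2\le\exp(m\|H\|_\infty^2/\varsigma^2)$. The map $H\mapsto\Lambda_H\in L^2(P_B)$ is entire along complex lines and locally Lipschitz in the supremum norm. Uniformly in $B$, as $\|H\|_\infty\to0$,*
$$\Big\|\Lambda_H-1-\varsigma^{-2}\sum_jH(q_j)^\top\xi_j\Big\|_{L^2(P_B)}=O(\|H\|_\infty^2).$$

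*(b) Suppose $B_k\to B$ pointwise, $F_k\to F$ pointwise on transcripts, and $\sup_k\mathbb E_{B_k}|F_k|^{4/3}<\infty$. Then $\mathbb E_{B_k}F_k\to\mathbb E_BF$.*

*Proof.* The $j$th factor of $|\Lambda_H|^2$ has conditional mean $\exp(\|H(q_j)\|^2/\varsigma^2)$, which gives the bound in (a). Along a complex line, $\Lambda_H$ is entire for each transcript and locally bounded in $L^2$, so it is entire in $L^2$. Cauchy's estimates give the rest of (a).

In (b), the transcript densities converge pointwise, hence in $L^1$ by Scheffé's lemma. This proves the claim for $F_k$ truncated at a fixed height. The moment bound and Fatou's lemma make the truncation errors uniformly small. ∎

### B.3 Four Test Operators

Fix orthonormal vectors $e,e'$, and let $Q=e'e^\top-ee'^\top$. Put $\gamma(x)=\max\{0,1-1/\|x\|\}$, with $\gamma(0)=0$. For $\epsilon\in\{\pm1\}^2$ and $\theta>0$, define
$$G_\epsilon(x)=\gamma(x)x+\epsilon_1(1-\gamma(x)^2)Qx+\epsilon_2e,\qquad B_{\theta,\epsilon}(x)=\theta G_\epsilon(x/\theta).$$

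**Lemma 2.** *The operator $B_{\theta,\epsilon}$ is monotone and $2$-Lipschitz. It satisfies*
$$B_{\theta,\epsilon}(0)=\epsilon_2\theta e,\qquad B_{\theta,\epsilon}(\epsilon_1\epsilon_2\theta e')=0,\qquad\|B_{\theta,\epsilon}-I\|_\infty\le4\theta .$$
*For $\|x\|>\theta$, its Jacobian is within $3\theta/\|x\|$ of $I$.*

*Proof.* It suffices to take $\theta=1$. On the unit ball, $G_\epsilon=\epsilon_1Q+\epsilon_2e$. This is monotone and gives the two stated values. The uniform bound follows from $(1-\gamma)\|x\|\le1$ and $(1-\gamma^2)\|x\|\le2$.

For $x=r\nu$ with $r>1$ and $\|\nu\|=1$,
$$DG_\epsilon=\big[\gamma I+r^{-1}\nu\nu^\top\big]+\epsilon_1Q\big[(1-\gamma^2)I-2\gamma r^{-1}\nu\nu^\top\big].$$
The first bracket has eigenvalues $1$ and $\gamma$. The second has eigenvalues $r^{-2}$ and $1-\gamma^2$. Hence $\|DG_\epsilon\|\le2$ and $\|DG_\epsilon-I\|\le3/r$. At a vector $\lambda\nu+h$ with $h\perp\nu$, the quadratic form of $DG_\epsilon$ is at least
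$$\lambda^2+\gamma\|h\|^2-2\gamma|\lambda|\|h\|\ge0.\qquad∎$$

## Appendix C. Proof of Theorem 2 and the Corollary

### C.1 Necessity

Normalize with $\varsigma=1$, and write $V=V(\sigma)$. Fix $0<\theta\le1$. Let $P_0$ and $P_\epsilon$ be the laws under $I$ and $B_{\theta,\epsilon}$, with expectations $\mathbb E_0$ and $\mathbb E_\epsilon$. For $F=-\langle v,e'\rangle$, the margin condition and Lemma 2 give
$$\frac{4\hat\psi(\theta)}\theta\le\sum_\epsilon\epsilon_1\epsilon_2\,\mathbb E_\epsilon F.\tag{11}$$

Define the $P_0$-martingales
$$S_j^\epsilon=\sum_{i\le j}\langle B_{\theta,\epsilon}(q_i)-q_i,\ Y_i-q_i\rangle .$$
They are affine in $\epsilon$, so $\sum_\epsilon\epsilon_1\epsilon_2(1+S_j^\epsilon)=0$.

Let $T$ be the first $j\ge0$ at which $j=N$, or $j\ge\theta^{-2}$, or $\max_\epsilon|S_j^\epsilon|\ge1$. Then $T\le\min\{N,2\theta^{-2}\}$. Put
$$Z=\theta^2T+\max_\epsilon|S_T^\epsilon|^2.$$
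Note that $Z\ge1$ on $\{T<N\}$.

The Burkholder–Rosenthal inequality [25] states that martingale differences $d_j$ satisfy
$$\mathbb E\Big(\sum_jd_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^2+C\,\mathbb E\sum_jd_j^4.$$
Our increments are conditionally Gaussian with variance at most $16\theta^2$. Therefore $\mathbb E_0Z^2\le C\theta^4\mathbb E_0T^2$.

Let $\mathcal G$ be the event that $\|Y_i-q_i\|\le1/\theta$ for all $i\le T$. Markov's inequality for sixth moments and a union bound give $P_\epsilon(\mathcal G^c)\le C\theta^4$.

The likelihood ratio at time $T$ is $\Lambda_\epsilon=\exp(S_T^\epsilon-U_\epsilon)$, where $0\le U_\epsilon\le8\theta^2T$. On $\mathcal G$ we have $|S_T^\epsilon|\le5$, and so
$$\Lambda_\epsilon\le e^5,\qquad|\Lambda_\epsilon-1-S_T^\epsilon|\le CZ.$$
For $\mathcal E=\mathcal G\cap\{T=N\}$, it follows that
$$P_\epsilon(\mathcal E^c)\le C\theta^4+e^5P_0(T<N)\le C(\theta^4+\mathbb E_0Z^2).$$

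The variable $F\mathbf 1_{\mathcal E}$ is determined at time $T$. By the cancellation noted above, the right side of (11) equals
$$\sum_\epsilon\epsilon_1\epsilon_2\Big(\mathbb E_0\big[F(\Lambda_\epsilon-1-S_T^\epsilon)\mathbf 1_{\mathcal E}\big]+\mathbb E_\epsilon\big[F\mathbf 1_{\mathcal E^c}\big]\Big).$$
By Cauchy–Schwarz, this is at most $C\sqrt{V(\theta^4+\mathbb E_0Z^2)}$. Hence
$$\frac{\max\{\hat\psi(\theta),0\}^2}{\theta^5}\le CV\theta\big(1+\mathbb E_0\min\{N^2,4\theta^{-4}\}\big).$$
Since $\int_0^\infty\theta\min\{N^2,4\theta^{-4}\}\,d\theta=2N$, the integral of the left side over $(0,1)$ is at most $CV(1+M)$. Undoing the normalization gives (6).

### C.2 Sufficiency

Suppose the integral is finite. Then $\psi(0)=0$. Set
$$b_0=1+\sup_{t\ge\sigma}\frac{\psi(t)}{t^2},\qquad b_\ell=\frac{\psi(2s_\ell)}{s_\ell^2}\quad(\ell\ge1).$$
Monotonicity gives $\psi(t)\le b_{j(t)}t^2$. For $\ell\ge1$ it also gives $\int_{2s_\ell}^{4s_\ell}\psi^2t^{-5}\,dt\ge b_\ell^2/512$, so $b$ is square summable.

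Let $c_\ell=\lambda\sum_{i\le\ell}2^{i-\ell}b_i$. Then $c_\ell\ge\lambda b_\ell$, $c_{\ell+1}\ge c_\ell/2>0$ and $\|c\|\le2\lambda\|b\|$. Thus (5) holds for small $\lambda>0$. By Theorem 1, multiplying the output of Algorithm 1 by $400L/\lambda$ gives an admissible rule with margin $\psi$. ∎

### C.3 The Corollary

For $t\ge2\sqrt\beta$ we have $t^2-\beta\ge3t^2/4$, so (6) gives the lower bound.

For the upper bound, use (7) with the least $\ell_*$ such that $s_{\ell_*}^2\le\beta$. Then $\psi_c(t)\ge c_0(t^2-\beta)/(400L)$. Multiplying the output by $400L/c_0$ gives margin $t^2-\beta$ and $V(\sigma)=O(\ell_*+1)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Bounded Perturbations of the Identity

Normalize with $\varsigma=1$. Let $X$ be the space of bounded Lipschitz maps $H:\mathbb R^d\to\mathbb R^d$ with $H(0)=0$, under the supremum norm. Fix orthonormal $e,e'$. Since $v\in L^2(P_I)$, Lemma 1(a) gives an expansion
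$$f(H,\delta):=\langle\mathbb E_{I+H+\delta e}\,v,\ e'\rangle=\sum_{k\ge0}\delta^kf_k(H).$$
This is valid whether or not $I+H+\delta e$ is monotone. By Cauchy's formula on $|\delta|=1$, each $f_k$ is continuous and entire along lines, and $\sup_k|f_k|$ is bounded on bounded sets.

Suppose some $f_k$ is not identically zero on $X$, and take the least such $k$. Maps vanishing near the origin are dense in $X$, so $f_k(H)\ne0$ for one of them. The nonzero entire function $\lambda\mapsto f_k(\lambda H)$ has isolated zeros. After rescaling, we may therefore also assume that $H$ is $\frac12$-Lipschitz.

Consider $B^\pm=B_{\delta,(\pm1,1)}+H$ for small $\delta>0$. On a fixed ball about the origin, $H=0$. Outside that ball, the Jacobian of $B^\pm$ is within $1/2+O(\delta)$ of $I$. By Lemma 2, $B^\pm$ is monotone and $2$-Lipschitz, with a zero at $\pm\delta e'$.

We can write $B^\pm=I+H_\delta^\pm+\delta e$, where $H_\delta^\pm\in X$ tends to $H$ as $\delta\to0$. Margin $0$ requires
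$$f(H_\delta^+,\delta)\le0\le f(H_\delta^-,\delta).$$
By minimality of $k$, both outer quantities equal $\delta^k(f_k(H)+o(1))$. They have the same strict sign for small $\delta$, a contradiction.

Thus $f\equiv0$ for every choice of $e,e'$. Consequently, whenever $B-I$ is bounded and Lipschitz, $\mathbb E_Bv$ is orthogonal to every vector orthogonal to $B(0)$.

### D.2 General Operators

Let $B$ be monotone and $2$-Lipschitz. Put
$$B_\eta=I+\chi_\eta\,(B-I),\qquad\chi_\eta(x)=\max\{0,\,1-\eta-\eta^2\log(1+\|x\|)\}.$$
The Jacobian of $B_\eta$ differs from $(1-\chi_\eta)I+\chi_\eta DB$ by at most $\eta^2(3+\|B(0)\|)$. Since $1-\chi_\eta\ge\eta$, the operator $B_\eta$ is strongly monotone and $2$-Lipschitz for small $\eta$. In particular, it has a zero.

The map $B_\eta-I$ has compact support, and $B_\eta(0)=(1-\eta)B(0)$. Section D.1 gives $\mathbb E_{B_\eta}v\in\mathbb RB(0)$. As $\eta\to0$, we have $B_\eta\to B$ pointwise, and admissibility bounds $\mathbb E_{B_\eta}\|v\|^2$. Lemma 1(b) yields $\mathbb E_Bv\in\mathbb RB(0)$.

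Finally, take $B(x)=Qx+\theta e$, which vanishes at $\theta e'$. Then $\langle\mathbb Ev,\theta e'\rangle=0$, so no margin of the rule is positive at any $\theta$. ∎

## Appendix E. Proof of Theorem 4

Normalize with $\varsigma^2=m$. Then $V:=V(\sigma/\sqrt m)$ bounds $\mathbb E\|v\|^2$ whenever $\|B(0)\|\le\sqrt2$. Write points of $\mathbb R^2$ as $(x,y)$.

For $|\theta|\le1$, let $\mathbb E_\theta$ refer to the operator $B_\theta(x,y)=(x-\theta,0)$. Define a finite signed measure on $\mathbb R$ by
$$\int H\,d\phi_\theta=\mathbb E_\theta[v_2Z_H],\qquad Z_H=\frac1m\sum_{j=1}^mH(q_{j,1})\,Y_{j,2}.$$

### E.1 Positivity

**Lemma 3.** *If $H:\mathbb R\to\mathbb R$ is bounded and Lipschitz, and $H(x)\ge\theta x-x^2/2$ for all $x$, then*
$$\int H\,d\phi_\theta\ge\hat\psi(|\theta|).\tag{12}$$
*In particular, $\phi_\theta$ is nonnegative.*

*Proof.* Let $\Gamma=\|H\|_\infty+(1+\operatorname{Lip}H)^2$. Define
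$$g(x,y)=x-\theta\max\{0,1-|y|\},$$
$$h(x,y)=\max\Big\{\theta x-\frac{x^2}{2+y},\ H(x)+\Gamma y\Big\}\qquad(-1\le y\le0).$$
Extend $h$ continuously, with slope $2\Gamma$ in $y$, on both sides of this strip. The first branch is active only for bounded $x$. Hence $h$ is Lipschitz and $h-2\Gamma y$ is bounded. Also, $h(x,0)=H(x)$ and $g(0,-1)=h(0,-1)=0$.

Since $g_x=1$, the map $(g,h)$ is monotone provided $(h_x+g_y)^2\le4h_y$ almost everywhere. There are three cases.

- On the first branch inside the strip, $g_y=-\theta$ and both sides equal $4x^2/(2+y)^2$.
- On the second branch and its extensions, which include all of $y>0$, we have $h_x=H'$. The left side is at most $\Gamma$, while $h_y\ge\Gamma$.
- On the extension of the first branch to $y<-1$, we have $g_y=0$ and $\theta x-x^2\ge-\|H\|_\infty-\Gamma$. Thus $h_x^2=\theta^2-4(\theta x-x^2)\le8\Gamma=4h_y$.

Now stretch the second coordinate:
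$$B_R^\pm(x,y)=\big(g(x,y/R),\ \pm R^{-1}h(x,\pm y/R)\big).$$
Because $g$ is even in $y$, this equals $E^\top\circ(g,h)\circ E$ for $E=\operatorname{diag}(1,\pm1/R)$. It is therefore monotone, and it vanishes at $(0,\mp R)$. For large $R$ it is $2$-Lipschitz, and $|\theta|\le\|B_R^\pm(0)\|\le\sqrt2$. Adding the two margin inequalities gives
$$2\hat\psi(|\theta|)\le R\big(\mathbb E_{B_R^+}v_2-\mathbb E_{B_R^-}v_2\big).$$

We have $B_R^+-B_R^-=(0,W_R/R)$, where $W_R(x,y)=h(x,y/R)+h(x,-y/R)$. This function is bounded uniformly in $R$ and tends pointwise to $2H(x)$. By Lemma 1(a), the right side above equals
$$\mathbb E_{B_R^-}\Big[\frac{v_2}m\sum_{j=1}^mW_R(q_j)\big(Y_j-B_R^-(q_j)\big)_2\Big]+O(1/R).$$
The integrand is bounded in $L^{4/3}$, since $v_2$ is bounded in $L^2$ and the sum is bounded in $L^4$. Also, $B_R^-\to B_\theta$ pointwise. By Lemma 1(b), the expression converges to $2\int H\,d\phi_\theta$, proving (12).

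For the last claim, apply (12) to $H=\frac12+\lambda H_1$, where $H_1\ge0$ is bounded and Lipschitz. Letting $\lambda\to\infty$ gives $\int H_1\,d\phi_\theta\ge0$. ∎

### E.2 Smoothness

The likelihood ratio of $B_\theta$ to $B_0$ is $\exp(-\theta\zeta-\theta^2/2)$, where $\zeta=m^{-1}\sum_j\xi_{j,1}$ is standard normal under $B_0$. For Borel $H$ with $|H|\le1$, successive conditioning gives $\mathbb E_0e^{\lambda Z_H}\le e^{\lambda^2/2}$, so $\|Z_H\|_{L^4}\le C$. By Hölder's inequality,
$$\big|\mathbb E_0\big[v_2Z_He^{-\theta\zeta-\theta^2/2}\big]\big|\le C\sqrt V\qquad\text{for complex }|\theta|\le2.$$
Cauchy's estimates now give $\phi_\theta=\sum_k\theta^k\phi^{(k)}$, where the signed measure $\phi^{(k)}$ has total variation at most $C\sqrt V2^{-k}$.

Let $\nu=\sum_k|\phi^{(k)}|$ and $f_k=d\phi^{(k)}/d\nu$. Then $\nu(\mathbb R)\le C\sqrt V$ and $\sum_k|f_k|\le1$ almost everywhere. The density $f(\theta,x)=\sum_k\theta^kf_k(x)$ of $\phi_\theta$ satisfies
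$$|f(\theta,x)-f_0(x)-\theta f_1(x)|\le\theta^2\qquad(|\theta|\le1).$$
Apply Lemma 3 at rational $\theta$ and use continuity in $\theta$. For $\nu$-almost every $x$, we get $f(\theta,x)\ge0$ for all $|\theta|\le1$. Taking $\theta=-f_1(x)/2$ yields
$$f_1^2\le4f_0\qquad\nu\text{-almost everywhere}.\tag{13}$$

### E.3 Finishing the Proof

Fix $0<\theta\le1$. Let $\kappa(x)$ be the projection of $x$ onto $[-2\theta,2\theta]$, and set $H_\pm=\pm\theta\kappa-\kappa^2/2$. Then $|H_\pm|\le4\theta^2$. Also, $H_\pm(x)\ge\pm\theta x-x^2/2$, because each parabola has its maximum inside the interval. By (13),
$$\begin{aligned}H_+f(\theta,\cdot)+H_-f(-\theta,\cdot)&\le-\kappa^2f_0+2\theta^2\kappa f_1+8\theta^4\\&\le-\tfrac14(\kappa f_1)^2+2\theta^2\kappa f_1+8\theta^4\ \le\ 12\theta^4 .\end{aligned}$$
Integrate against $\nu$ and apply (12) at $\theta$ and $-\theta$. This gives $\hat\psi(\theta)\le C\sqrt V\theta^4$. Undoing the normalization, with $a=\sigma/\sqrt{2m}$ and $b=2a/L$, proves the theorem. ∎

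## Appendix F. Proof of Theorem 5

In this appendix, constants may depend on the instance, $\tau$, $p^1$ and a chosen $p^*\in\mathcal S$.

### F.1 The Recursion

We first check the case of growing variance. In Appendix A, only (10) uses the variance at a point other than $z$. Under the bound $\sigma_0^2(1+\|x\|^2)$, the mean squared error of $g_6$ is at most $s_\ell^2+\sigma_0^2\,\mathbb E_\ell\|x-z\|^2$. Hence (10) holds with a constant depending on $\sigma_0/L$, and the rest of that appendix is unchanged.

Under either noise assumption, $\sigma^2+\mathcal O(p)\le C(1+\|p-p^*\|^2)$. Theorem 1 therefore gives
$$\mathbb E\big[\|p^{k+1}-p^*\|^2\mid p^1,\dots,p^k\big]\le(1+C\alpha_k^2)\|p^k-p^*\|^2-2\alpha_kD(p^k)+C\alpha_k^2.\tag{14}$$

### F.2 Almost-Sure Convergence

We use [8, Proposition 2.3]. Since (14) holds for every $p^*$ in the nonempty closed set $\mathcal S$, with $D\ge0$ and $\sum_k\alpha_k^2<\infty$, that result gives the following on an event of probability one:

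- $p^k$ is bounded;
- $\sum_k\alpha_kD(p^k)<\infty$;
- $\|p^k-p^*\|$ converges for every $p^*\in\mathcal S$.

Because $\sum_k\alpha_k=\infty$, there is a convergent subsequence along which $D(p^k)\to0$. The values of $\sigma$ are bounded along the path, so $\psi_c(t)$ stays bounded away from zero when $t$ does. Hence $\mathcal O(p^k)\to0$ along the subsequence, and its limit $\hat p$ lies in $\mathcal S$. The convergent sequence $\|p^k-\hat p\|$ must then tend to zero.

### F.3 The Rate

With $\alpha_k=K^{-1/2}$, iterating (14) gives $\mathbb E\|p^k-p^*\|^2\le C$ for $k\le K+1$. Summing (14) then yields
$$\frac1K\sum_{k=1}^K\mathbb ED(p^k)\le CK^{-1/2}.$$
Under (7), we have $\psi_c(t)=c_0t^2/(400L)$ for $t\ge s_{\ell_*}$. Together with (1), this gives
$$\mathcal O(p)\le C\sqrt{\ell_*+1}\,D(p)+\sigma^24^{-\ell_*}.$$
Finally, $4^{-\ell_*}\le K^{-1/2}$, and the value of $\sigma^2$ at each iteration has bounded expectation. Averaging over $k$ proves the rate. ∎
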